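# Learning separable preference relations: a short proof of NP-completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lang and Mengin characterized the sets of pairwise comparisons that are weakly consistent with a separable CP-net, and proved that deciding whether such a net exists is NP-complete. We prove both results in a few lines each, for arbitrary finite domains, without translating examples into logic. Hardness comes from a reduction that treats literals as items and makes two demands: each clause is better than nothing, and each contradiction is worse than nothing. The same reduction also proves hardness for strong consistency, which the original one does not.

## 1 Introduction

A recommender system has seen a user compare some pairs of products. It would like to explain these comparisons by one ranking of the values of each attribute, that is, by a *separable CP-net* [1]. Such a net leaves many pairs of products unranked, so a natural requirement is that each observation hold in some linear order extending the net. Lang and Mengin [2] call this *weak consistency*.

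Their main theorem has two parts. The separable nets weakly consistent with a set of examples are the models of an explicit formula (Propositions 2 and 4 of [2]), and deciding whether there is such a net is NP-complete (Proposition 3 of [2]).

Their proof has three stages. It first characterizes the comparisons that a net implies. It then translates examples into clauses and nets into truth assignments, and checks both directions of this translation. Lastly, it encodes clauses as pairs of outcomes, attribute by attribute, so as to invert the translation. Non-binary domains are covered by a further encoding, stated without proof.

We decide the consistency of an example directly, for all finite domains at once, and we obtain hardness by using the clauses themselves as outcomes.

*Example 1.* Consider the formula $(a\vee b)\wedge\neg a$, and a shop selling four items named $a,\neg a,b,\neg b$. A customer, who finds each item either good or bad, compares baskets as follows:
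$$\{\neg a\}\succ\emptyset,\qquad \emptyset\succ\{a,\neg a\},\qquad \{a,b\}\succ\emptyset,\qquad \emptyset\succ\{b,\neg b\}.$$
A basket that is better than nothing must contain a good item, and one that is worse than nothing must contain a bad item. Reading from left to right, we find that $\neg a$ is good, $a$ is bad, $b$ is good and $\neg b$ is bad. The good items form the model of the formula.

The proof in [2] is already elementary, and we keep two of its devices: lexicographic orders and chains of swaps. Both occur in its Lemma 1, and chains of swaps go back to [1]. The view of satisfiability as the choice of a set of literals is Karp's [3]. Our contribution is the removal of the intermediate stages, together with the reduction of Example 1.

The study begun in [2] is continued in [4] and surveyed in [5]. We did not have the full texts of these two papers; as we recall them, they treat weak consistency through the same translation, so we take [2] as the point of comparison. Other work concerns nets that imply the examples [6], or learning from queries [7, 8].

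Section 2 gives the definitions. Section 3.1 contains the whole proof of the main theorem, and Section 3.2 restates it in the logical notation of [2]. Section 4, which is not needed for the main theorem, reuses the reduction for strong consistency.

## 2 The learning problem

### 2.1 Outcomes and separable CP-nets

The attributes $X_1,\dots,X_n$ have finite domains $D_1,\dots,D_n$, which are listed in the input. An *outcome* is a tuple $\boldsymbol x=(x_1,\dots,x_n)\in D_1\times\dots\times D_n$. An *example* is an ordered pair $(\boldsymbol x,\boldsymbol y)$ of distinct outcomes, read "$\boldsymbol x$ is preferred to $\boldsymbol y$".

**Definition 1** *A* separable CP-net *$\mathcal N$ consists of a strict linear order $>_i$ on each $D_i$. An* improving swap *replaces the value of one attribute $X_i$ by a $>_i$-greater value. We write $\boldsymbol x\succ_{\mathcal N}\boldsymbol y$ if a nonempty chain of improving swaps leads from $\boldsymbol y$ to $\boldsymbol x$. A* completion *of $\mathcal N$ is a strict linear order on the outcomes that contains $\succ_{\mathcal N}$.*

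By transitivity, a linear order is a completion exactly when every improving swap goes up in it. All nets below are separable.

### 2.2 Forms of compatibility

The following notions are those of [2], for the dependency graph without edges.

**Definition 2** *An example $(\boldsymbol x,\boldsymbol y)$ is* consistent *with $\mathcal N$ if it holds in some completion, that is, if some completion puts $\boldsymbol x$ above $\boldsymbol y$. A set $\mathcal E$ of examples is*

- weakly consistent *with $\mathcal N$ if each of its examples is consistent with $\mathcal N$;*
- strongly consistent *with $\mathcal N$ if all its examples hold in one and the same completion;*
- implied *by $\mathcal N$ if all its examples hold in every completion.*

*It is* weakly, strongly *or* implicatively compatible *if the corresponding property holds for some separable net.*

The only outside result we use is the NP-completeness of 3SAT [3]: given a set of nonempty clauses with at most three literals each, decide whether some truth assignment satisfies them all.

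## 3 Learning a weakly consistent separable CP-net

### 3.1 Characterization and complexity

**Proposition 1** *An example $(\boldsymbol x,\boldsymbol y)$ is consistent with $\mathcal N$ if and only if $x_i>_i y_i$ for some $i$.*

*Proof:* If $x_i>_i y_i$, sort the outcomes lexicographically by the orders $>_j$, reading attribute $X_i$ first. Every improving swap goes up, since it improves the only attribute it changes. So this order is a completion, and it puts $\boldsymbol x$ above $\boldsymbol y$.

If there is no such $i$, then $y_i>_i x_i$ wherever the two outcomes differ. Turning $\boldsymbol x$ into $\boldsymbol y$ one attribute at a time is then a chain of improving swaps, so every completion puts $\boldsymbol y$ above $\boldsymbol x$. ■

**Proposition 2** *Deciding weak compatibility is* NP*-complete. This remains true when all attributes are binary and the two outcomes of each example differ on at most three attributes.*

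*Proof:* For membership, guess the orders $>_i$ and test each example by Proposition 1.

For hardness, let $\Phi$ be an instance of 3SAT. For each variable $v$, take two binary attributes $v$ and $\neg v$, with values *present* and *absent*. An outcome is then a set of literals; in particular, each clause is an outcome. A net is given by an arbitrary set $T$ of literals, those whose presence it prefers. Let
$$\mathcal E_\Phi=\{(C,\emptyset)\mid C\text{ a clause of }\Phi\}\ \cup\ \{(\emptyset,\{v,\neg v\})\mid v\text{ a variable of }\Phi\}.$$
By Proposition 1, $\mathcal E_\Phi$ is weakly consistent with the net $T$ if and only if $T$ meets every clause and includes no pair $\{v,\neg v\}$. Such a set exists if and only if $\Phi$ is satisfiable: the true literals of a model form one, and conversely the literals of such a set can all be made true. ■

This completes the proof of the main theorem.

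### 3.2 The characterization as a formula

Only notation is needed to put Proposition 1 in the form given in [2]. For each attribute $X_i$ and each unordered pair of distinct values $a,b\in D_i$, take one propositional symbol, and call its two literals $[a>_i b]$ and $[b>_i a]$. Let $\mathit{Trans}$ be the conjunction of the implications
$$[a>_i b]\wedge[b>_i c]\rightarrow[a>_i c]$$
over all $i$ and all distinct $a,b,c\in D_i$. A model $M$ of $\mathit{Trans}$ is the same thing as a linear order on each domain, that is, a net $\mathcal N_M$. Put
$$\Phi_{\mathcal E}=\bigwedge_{(\boldsymbol x,\boldsymbol y)\in\mathcal E}\ \ \bigvee_{i\,:\,x_i\neq y_i}[x_i>_i y_i].$$
Proposition 1 now reads as follows.

**Corollary 1.** *A model $M$ of $\mathit{Trans}$ satisfies $\Phi_{\mathcal E}$ if and only if $\mathcal E$ is weakly consistent with $\mathcal N_M$. Hence $\mathcal E$ is weakly compatible if and only if $\Phi_{\mathcal E}\wedge\mathit{Trans}$ is satisfiable.*

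These are Proposition 4 and Corollary 2 of [2]. For binary attributes, there is one symbol per attribute and $\mathit{Trans}$ is the empty conjunction, which gives Proposition 2 and Corollary 1 of [2].

The results of [2, Section 3.2] on separable nets that imply the examples also follow, here for all finite domains.

**Corollary 2.** *A net implies $\mathcal E$ if and only if each order $>_i$ contains*
$$R_i=\{(x_i,y_i)\mid(\boldsymbol x,\boldsymbol y)\in\mathcal E,\ x_i\ne y_i\}.$$
*Deciding implicative compatibility is in* P.

*Proof:* An example $(\boldsymbol x,\boldsymbol y)$ holds in every completion exactly when $(\boldsymbol y,\boldsymbol x)$ holds in none. By Proposition 1, this means that $x_i>_i y_i$ whenever $x_i\neq y_i$. Linear orders containing the $R_i$ exist exactly when every $R_i$ is acyclic, which can be tested in polynomial time. ■

## 4 Learning a strongly consistent separable CP-net

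The complexity of strong compatibility is left open in [2]. The reduction used there does not settle it, since it sends the jointly satisfiable clauses $a\vee b\vee c$ and $\neg a\vee\neg b\vee\neg c$ to two opposite examples. To our recollection, the next statement was proved in [4], and we do not claim it as new. We include it to show that no second reduction is needed.

**Proposition 3** *Deciding strong compatibility is* NP*-complete, also under the restrictions of Proposition 2.*

*Proof:* For hardness, first delete from $\Phi$ every clause that contains a literal and its negation. If $\mathcal E_\Phi$ is strongly compatible, then it is weakly compatible, so $\Phi$ is satisfiable.

Conversely, consider the net given by the true literals of a model of $\Phi$. Let $U$ be the set of outcomes that contain some true literal without its negation. An improving swap adds a true literal or removes a false one, so if it starts in $U$ or at $\emptyset$, it ends in $U$. Rank the outcomes in three blocks: $U$ at the top, then $\emptyset$, then all the others. Inside each block, follow any fixed completion, for instance a lexicographic one. Every improving swap goes up, so the result is a completion. Every clause lies in the top block and every pair $\{v,\neg v\}$ in the bottom block, so all of $\mathcal E_\Phi$ holds in this completion.

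For membership, guess $\mathcal N$. We have $\boldsymbol x\succ_{\mathcal N}\boldsymbol y$ if and only if $\boldsymbol x\neq\boldsymbol y$ and $x_i\geq_i y_i$ for all $i$: an improving swap raises one value and lowers none, and conversely the values can be raised one at a time. Thus $\succ_{\mathcal N}$ is a strict partial order that can be tested in polynomial time.

By topological sorting, $\mathcal E$ is strongly consistent with $\mathcal N$ if and only if the relation ${\succ_{\mathcal N}}\cup\mathcal E$ has no cycle. Any cycle uses an example. After merging consecutive $\succ_{\mathcal N}$-arcs by transitivity, it visits only outcomes that occur in $\mathcal E$. It therefore suffices to test acyclicity on these outcomes, of which there are at most $2|\mathcal E|$. ■

## 5 Conclusion

The main theorem of [2] rests on two facts. A comparison is consistent with a separable net exactly when its winner is better on some attribute. For baskets of literals compared with the empty basket, this condition spells out satisfiability. The translation into clauses and the description of implied comparisons, which were steps in the original proof, become corollaries, and non-binary domains need no separate argument.

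The reduction also shows that weak and strong compatibility remain NP-complete when every example involves one fixed outcome, as happens when a user only says whether each proposal improves on the status quo.
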